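# Training Deep ReLU Networks of Width Two Is ∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of fitting data with a fully connected ReLU network whose layers all have the same constant size. First, we prove that, for every fixed $w\ge2$, it is $\exists\mathbb R$-complete to decide whether a network with $w$ inputs, $w$ outputs and $L$ hidden layers of $w$ neurons interpolates a given rational dataset. The reduction is deterministic. The bound on the width is sharp, since the case $w=1$ is solvable in polynomial time.

Second, we show that every compact real algebraic set defined over $\mathbb Q$ is a retract of the set of interpolating parameters of such a network. Moreover, already at width two, a rational dataset can force any prescribed real algebraic number into the field generated by the weights.

The proofs are geometric. The data attach each layer to one facet of a polytope and fix the order of the layers. The slopes of these facets then serve as the unknowns of a polynomial system.

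## 1. Introduction and main results

### 1.1. Motivation and summary of the main results

Given a finite dataset and a parametrized model $f_\theta$, the most basic question about training is whether some $\theta$ achieves zero error. For ReLU networks this question belongs to $\exists\mathbb R$, the class of problems that reduce in polynomial time to solving polynomial equations and inequalities over the reals. One has $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$ [8], and the first inclusion is believed to be strict.

Training is $\exists\mathbb R$-complete when the reduction may design the architecture [2]. It remains so for fully connected networks with two inputs, two outputs and one hidden layer of growing width [5]. These results leave open the opposite regime: *how hard is training when every layer has constant size and only the depth grows?*

This regime presents two difficulties. All information passes through a constant number of neurons, so different constraints cannot be handled side by side. Also, narrow networks can memorize data by collapsing and rearranging them, so it is not clear that a dataset can dictate what an individual layer does.

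We prove the following.

- Training is $\exists\mathbb R$-complete with two neurons per layer, and with any larger fixed number. With one neuron per layer it is polynomial.
- At the same widths, the set of global minimizers can be topologically and arithmetically arbitrarily complicated.

### 1.2. Problem formulation

Let $\sigma(s)=\max\{s,0\}$ act coordinatewise. For $p\in\mathbb R^w$, consider the multilayer perceptron
$$
p^0=p,\qquad p^j=\sigma(W_jp^{j-1}+b_j)\quad(1\le j\le L),\qquad f_\theta(p)=W_{L+1}p^L+b_{L+1}.\tag{1.1}
$$
The parameters $\theta=(W_j,b_j)_{j=1}^{L+1}$, with $W_j\in\mathbb R^{w\times w}$ and $b_j\in\mathbb R^w$, are unconstrained. A *dataset* is a finite list of pairs $p\mapsto q$ with $p,q\in\mathbb Q^w$. We say that $\theta$ *interpolates* it if $f_\theta(p)=q$ for every pair.

The problem $\mathrm{Train}_w$ takes a dataset and a depth $L$, written in unary, and asks whether an interpolating $\theta$ exists.

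### 1.3. Statement of the main results and strategies of the proofs

**Theorem 1.1 (Complexity at fixed width).** *For every fixed $w\ge2$, the problem $\mathrm{Train}_w$ is $\exists\mathbb R$-complete under deterministic polynomial-time many-one reductions. The problem $\mathrm{Train}_1$ is solvable in polynomial time.*

**Remark 1.1.** We record four consequences.

- Hardness holds for deciding whether the empirical risk can be zero, for any nonnegative loss that vanishes exactly on correct predictions.
- It holds for all input and output dimensions at least $w$, by padding the data with zeros.
- On a finite dataset one can insert layers that act as the identity. Thus it is $\exists\mathbb R$-complete to decide whether the least depth needed for memorization is at most $L$.
- Our solvable instances have a solution whose activation pattern on the data is known in advance. The problem therefore remains hard when this pattern is prescribed.

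*Strategy of proof of Theorem 1.1.* We encode a polynomial system in a dataset and analyze an arbitrary interpolating network in three steps.

1. **Locating the neurons.** Points labeled by themselves force all neurons to be essentially nonnegative on a polytope. Points just outside its facets then use up the whole supply of neurons.
2. **Ordering the layers.** Two nearby points must travel along the boundary of the polytope without merging. This fixes the order of the layers that carry them.
3. **Reading off the equations.** Further points travel along parts of the same route. Their labels impose linear equations and inversions on the slopes of the neurons.

Conversely, every solution of the system gives an explicit network. This correspondence also yields our second result.

**Theorem 1.2 (Universality).** *Fix $w\ge2$, and let $V\subset\mathbb R^k$ be a compact set defined by polynomial equations over $\mathbb Q$. There are a depth and a dataset whose set $\Theta$ of interpolating parameters admits continuous maps*
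$$
\mathbf r:\Theta\to V,\qquad \mathbf s:V\to\Theta,\qquad \mathbf r\circ\mathbf s=\mathrm{id}_V.
$$
*The coordinates of $\mathbf r(\theta)$ lie in the field generated by the entries of $\theta$. In particular, for every real algebraic number $\alpha$ there is a solvable instance for which this field contains $\alpha$ for all $\theta\in\Theta$.*

### 1.4. Related work

**Complexity of training.** NP-hardness goes back to Judd [14] and to Blum and Rivest [6]. Judd asked about the role of depth, and Šíma [17] proved NP-completeness for deep triangular architectures, whose width also grows. Shallow ReLU networks are NP-hard to train with few neurons in high dimension [11], and with many neurons in fixed dimension [10]. Minimizing the number of neurons in two hidden layers is also NP-hard [15]. For one hidden layer and one output, enumerating activation patterns reduces training to convex optimization [4].

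The closest earlier result is that of Bertschinger, Hertrich, Jungeblut, Miltzow and Weber [5]. They prove $\exists\mathbb R$-completeness and algebraic universality at fixed depth and growing width. Like them, we provide exactly as many neurons as the data require. Their argument counts the breaklines of a sum of ReLUs, and does not apply to compositions.

Tractable architectures and networks of constant total size are studied in [7, 19], and training with bounded bit length in [9]. Narrow networks can approximately simulate wide ones [18]. This does not transfer hardness, because the simulating architecture also computes other functions.

**Geometry of narrow networks.** Hanin and Sellke [12] used the convex region on which all neurons are active to bound the width of universal approximators. Park, Yun, Lee and Shin [16] analyzed width two by writing all layers in common coordinates, as we do in Section 2.1. Hernández and Zuazua [13] memorize class labels at width two and linear depth by controlling the region that a layer collapses to a point. In Section 4.3 we use their observation that this region must not contain data with different labels.

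### 1.5. Our contribution

To our knowledge, Theorem 1.1 is the first $\exists\mathbb R$-hardness result for fully connected ReLU networks in which all layers, including the input and output layers, have bounded size. It has two new ingredients. One is a dataset of polynomial size that determines the role of every layer while leaving some slopes free. The other is a way of doing arithmetic with these slopes. The algebraic preprocessing uses known ideas, namely squaring through inversion [1] and scaling the unknowns into a small interval [3].

### 1.6. Outline

Section 2 collects the geometric and algebraic tools. Section 3 explains the mechanism on a planar example. Section 4 proves Theorem 1.1, and Section 5 proves Theorem 1.2. Section 6 discusses open problems.

### 1.7. Notation

- $|\cdot|$ is the Euclidean norm, and $\partial_da$ is the derivative of $a$ in the direction $d$.
- Points of $\mathbb R^w$ are written $(x,y,\zeta)$ with $\zeta\in\mathbb R^{w-2}$. We identify $(x,y)$ with $(x,y,0)$.
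- Implied constants depend only on $w$.

## 2. Preliminaries

### 2.1. Geometry of a layer

Let $A_j$ be the composition of the first $j$ affine maps in (1.1), with all activations omitted. If all the matrices are invertible, then
$$
f_\theta=A_{L+1}\circ\pi_L\circ\dots\circ\pi_1,\qquad \pi_j=A_j^{-1}\circ\sigma\circ A_j.\tag{2.1}
$$
We call the $w$ coordinates of $A_j$ the *neurons* of layer $j$. They are affine functions with independent gradients. The point $\pi_j(p)$ is determined by
$$
a(\pi_j(p))=\max\{a(p),0\}\qquad\text{for every neuron $a$ of layer $j$}.\tag{2.2}
$$
Thus a layer moves $p$ exactly when one of its neurons is negative at $p$. That neuron vanishes at the new position, and the nonnegative neurons keep their values. Multiplying a neuron by a positive number does not change $\pi_j$.

Conversely, any invertible affine maps $A_1,\dots,A_L$ define a network computing $\pi_L\circ\dots\circ\pi_1$. Its affine maps are $A_1,\ A_2A_1^{-1},\dots,\ A_LA_{L-1}^{-1},\ A_L^{-1}$.

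### 2.2. Covering lemma

**Lemma 2.1.** *For every $\theta$ there is a family of at most $wL+1$ hyperplanes with the following property. If $f_\theta(p)$ lies on none of them, then all the matrices $W_j$ are invertible and all hidden preactivations at $p$ are positive.*

*Proof.* Suppose that some preactivation at $p$ is nonpositive, and let $j$ be the last layer where this happens. Then $p^j$ lies on a coordinate hyperplane. The remaining layers act on $p^j$ through an affine map that depends only on $j$. The image of the coordinate hyperplane under this map is contained in a hyperplane. This accounts for $wL$ hyperplanes.

If all preactivations are positive, then $f_\theta(p)=A_{L+1}p$. If some $W_j$ is singular, the range of $A_{L+1}$ lies in one further hyperplane. ∎

### 2.3. Polynomial systems

A *basic system* consists of equations of the forms $x=1$, $x+y=z$ and $x^2=y$. An *elementary system* with parameter $\varepsilon$ consists of equations of the forms
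$$
Z=0,\qquad Z=\varepsilon,\qquad 5X-6Y+Z=0,\qquad (1+X)(1+Y)=1.
$$
The following lemma is proved in Appendix A.

**Lemma 2.2.** *Solvability of basic systems is $\exists\mathbb R$-hard, even if all their real solutions have entries in $[-16,16]$. From any basic system $\Sigma$ one can compute in polynomial time an elementary system $\Sigma_\varepsilon$, with $\varepsilon$ a formal symbol. It contains a variable $X$ for each variable $x$ of $\Sigma$, and has the following properties.*

1. *For $\varepsilon>0$, every real solution of $\Sigma_\varepsilon$ gives a solution $x=X/\varepsilon$ of $\Sigma$.*
2. *Let $B\ge1$ and $0<B\varepsilon\le1/4$. For every solution of $\Sigma$ with entries in $[-B,B]$, the values $X=\varepsilon x$ extend to a solution of $\Sigma_\varepsilon$ with entries $O(B\varepsilon)$. The extension depends continuously on the solution.*

## 3. The mechanism of the proof: A planar example

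We use the tangent lines of the parabola $y=x^2$. Set
$$
\ell_t(x,y)=y-2tx+t^2,\qquad \langle r,s\rangle=\Big(\frac{r+s}2,\,rs\Big),\qquad q_t=\langle t,t\rangle .
$$
Then
$$
\ell_t(\langle r,s\rangle)=(t-r)(t-s).\tag{3.1}
$$
For an integer $j$, put $g_j=\frac56+\frac83\ell_{j+1/4}$. Direct calculation gives
$$
g_j(q_j)=1,\quad g_{j+1}(q_j)=5,\quad 5g_j-g_{j+1}=\tfrac{32}3\ell_j,\quad g_{j+1}-g_j=4-\tfrac{16}3(x-j).\tag{3.2}
$$
We need two points at which $g_j=\gamma$. The first, $P_j(\gamma)$, has abscissa $j+\frac14$. The second, $S_j(\gamma)$, lies on the line $\ell_j=0$. They satisfy
$$
\ell_t(P_j(\gamma))=\big(t-j-\tfrac14\big)^2+\tfrac38\gamma-\tfrac5{16},\qquad S_j(\gamma)=\big\langle j,\,j+\tfrac32(1-\gamma)\big\rangle.\tag{3.3}
$$

**1) The reference network.** For $1\le j\le n$, let layer $j$ have the neurons $\ell_j$ and $g_j+C$, with $C$ large. It moves a point with $\ell_j<0$ onto the line $\ell_j=0$ and preserves $g_j$. For $0\le\gamma\le\frac15$, formulas (3.1)–(3.3) give the trajectory
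$$
P_i(\gamma)\to S_i(\gamma)\to S_{i+1}(5\gamma)\to S_{i+2}(25\gamma)\to\cdots,\tag{3.4}
$$
which continues at least as long as the current argument is at most $\frac15$ and a layer remains. For instance,
$$
P_1(\tfrac1{25})\to\langle1,\tfrac{61}{25}\rangle\to\langle2,\tfrac{16}5\rangle\to q_3,
$$
and no later layer moves $q_3$. A data point can therefore start at any layer and stop at any later one.

**2) Rotating the lines.** Take $z_0=z_1=0$ and $z_2,\dots,z_{n+1}\in(-\frac12,\frac12)$. Define
$$
\xi_j=5^{-j}(1+z_j),\qquad D_j=\xi_{j-1}-\xi_j>0,\qquad \varphi_j=\xi_j+\tfrac14D_j(g_j-1).
$$
We also have $\varphi_{j+1}=\xi_j+\frac14D_{j+1}(g_{j+1}-5)$. Hence $\varphi_j(q_j)=\varphi_{j+1}(q_j)=\xi_j$, and
$$
\varphi_j-\varphi_{j+1}=\tfrac14D_j\Big((g_j-1)-\frac{D_{j+1}}{D_j}(g_{j+1}-5)\Big).\tag{3.5}
$$
For $z=0$ this is a positive multiple of $\ell_j$. Replacing the neuron $\ell_j$ by (3.5) rotates its zero line about $q_j$.

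When layer $j$ now moves a point with $\varphi_j=v$, it sends it to the unique point with $\varphi_j=\varphi_{j+1}=v$. We call $v$ the *level* of the trajectory. It is conserved from layer to layer, however the intermediate lines have been rotated.

**3) Equations.** Prescribing the end of a trajectory imposes an equation on $z$. Let $\Lambda_i$ be the affine function of one variable with $\Lambda_i(5^{i-1})=z_{i-1}$ and $\Lambda_i(5^i)=z_i$.

**Lemma 3.1.** *The following statements hold.*

1. *$\varphi_i(P_i(5^{i-j}))=\xi_j$ if and only if $z_j=\Lambda_i(5^j)$.*
2. *$\varphi_i(P_i(0))=0$ if and only if $z_i=z_{i-1}$.*
3. *$\varphi_1(P_1(\gamma))=\gamma/5$.*
4. *Suppose that $z_j=0$. The point with $\varphi_j=\varphi_{j+1}=\frac25 5^{-j}$ has abscissa $j+\frac9{20}$ if and only if $(1+z_{j-1})(1+z_{j+1})=1$.*

*Proof.* Write $\Lambda_i(s)=\alpha+\beta s$, so that $\alpha=(5z_{i-1}-z_i)/4$ and $\beta=5^{1-i}(z_i-z_{i-1})/4$. Substitution gives
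$$
\varphi_i(P_i(\gamma))=5^{-i}\gamma(1+\alpha)+\beta,
$$
which proves the first three statements.

At the point in the fourth statement,
$$
g_j-1=-\frac{12}{5(4+5z_{j-1})},\qquad g_{j+1}-5=-\frac{12}{4-z_{j+1}}.
$$
By (3.2), its abscissa is $j+\frac9{20}$ exactly when $g_{j+1}-g_j=\frac85$. This is equivalent to $(1+z_{j-1})(4-z_{j+1})=4+5z_{j-1}$, that is, to $z_{j-1}+z_{j+1}+z_{j-1}z_{j+1}=0$. ∎

To test the abscissa in the fourth statement, we add an *exit layer* that projects vertically onto the line $\ell_{j+3/4}=0$. The point of this line with abscissa $j+\frac9{20}$ is
$$
U_j=\langle j+\tfrac3{20},\,j+\tfrac34\rangle .
$$
We obtain four kinds of data, which we call *tokens*.

| Token | Input $\mapsto$ label | Intended equation |
|---|---|---|
| $\mathrm{Link}(i,j)$, $i<j$ | $P_i(5^{i-j})\mapsto q_j$ | $z_j=\Lambda_i(5^j)$ |
| $\mathrm{Link}(i,\infty)$ | $P_i(0)\mapsto S_n(0)$ | $z_i=z_{i-1}$ |
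| $\mathrm{Const}(j,\kappa)$ | $P_1(5^{1-j}(1+\kappa))\mapsto q_j$ | $z_j=\kappa$ |
| $\mathrm{Inv}(j)$ | $P_1(2\cdot5^{-j})\mapsto U_j$ | $(1+z_{j-1})(1+z_{j+1})=1$, given $z_j=0$ |

The main task is to add data that force every interpolating network to work in this way.

## 4. Proof of Theorem 1.1

Membership in $\exists\mathbb R$ follows by introducing a variable for each parameter and for each hidden value at each data point. Indeed, $v=\sigma(u)$ is equivalent to $v\ge0$, $v\ge u$ and $v(v-u)=0$.

For hardness, fix $w\ge2$. Let $\Sigma$ be a basic system, and let $B\ge1$ be an integer bounding the absolute values of the entries of all its real solutions.

### 4.1. Construction of the dataset

**Tokens.** Give each variable of $\Sigma_\varepsilon$, and each equation $5X-6Y+Z=0$, its own *source* among the indices $3,5,\dots,2m+1$. Starting at $2m+3$, give each equation its own block of consecutive indices. Include the following tokens.

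- For $Z=\kappa$ with $\kappa\in\{0,\varepsilon\}$, use a block $\{j\}$ and $\mathrm{Const}(j,\kappa)$. We say that $Z$ *occupies* $j$.
- For $5X-6Y+Z=0$ with source $i$, use a block $\{j-1,j,j+1\}$ and a link from $i$ to each of its indices. They are occupied by $X,Y,Z$, in this order.
- For $(1+X)(1+Y)=1$, use a block $\{j-1,j,j+1\}$ together with $\mathrm{Const}(j,0)$ and $\mathrm{Inv}(j)$. Here $X$ occupies $j-1$ and $Y$ occupies $j+1$. Let $E$ be the set of these middle indices $j$.
- For a variable with source $i$, use $\mathrm{Link}(i,\infty)$ and a link from $i$ to every index that the variable occupies.

Choose $n$ to exceed the last index used by at least two.

The points $(5^k,z_k)$, $k=j-1,j,j+1$, are collinear exactly when $5z_{j-1}-6z_j+z_{j+1}=0$. Also, $z_i=z_{i-1}$ makes $\Lambda_i$ constant. So if $z$ satisfies the intended equations, its values at the sources of the variables solve $\Sigma_\varepsilon$.

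Conversely, a solution of $\Sigma_\varepsilon$ determines the occupied entries of $z$. For each source $i$, choose $z_{i-1},z_i$ on the required line, and set all remaining entries to zero. Since the sources precede the blocks, this at most doubles the largest absolute value. The resulting vector satisfies the intended equations, and
$$
z_0=z_1=z_{n-1}=z_n=z_{n+1}=0.\tag{4.1}
$$

**Depth and scales.** Put
$$
T=\{1,\dots,n\}\cup\{j+\tfrac34:j\in E\},\qquad L=\#T,\qquad \eta=4^{-L^2},\qquad\varepsilon=\eta^4/B.
$$
By increasing $n$, we may assume that $L$ exceeds a sufficiently large constant depending on $w$.

A rational number or vector is *short* if its numerators and denominators are bounded by $L^{O(1)}$. A nonzero rational expression of bounded size in short numbers has absolute value between $L^{-O(1)}$ and $L^{O(1)}$.

A quantity is *negligible* if its absolute value is at most $L^{O(L)}\eta$. We write $u\approx v$ if $u-v$ is negligible. For affine functions, this refers to the coefficients. Note that $L^{-O(L)}\sqrt\eta$ exceeds every negligible quantity when $L$ is large.

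**Runners.** Include the two pairs
$$
P_1(0)\mapsto S_n(0),\qquad P_1(-\eta)\mapsto S_n(-5^{n-1}\eta).
$$

**The polytope.** For $t\in T$, define a function $m_t$ and a direction $d_t$ along which it is constant:
$$
m_j=\ell_{j+1/4},\quad d_j=(1,2j+\tfrac12),\qquad\quad m_{j+3/4}=2jx,\quad d_{j+3/4}=(0,1).
$$
Then $\partial_{d_t}\ell_t>0$, and $\partial_{d_t}\ell_{t'}\ne0$ for all $t,t'\in T$. With $R=n+2$, let
$$
K_2=\{(x,y):\ |x|\le R,\ y\le R^2,\ \ell_t\ge0\text{ for all }t\in T\}.
$$
For $w=2$ we take $K=K_2$.

For $w>2$, further facets will occupy the additional neurons. Put $G_t=\nabla m_t$ and $o=(0,1)$, and define
$$
h_t(p)=L^3+G_t\cdot(p-o)+\frac{|G_t|^2}{2L^2},
$$
$$
K=\{(p,\zeta):\ p\in K_2,\ -h_t(p)\le\zeta_k\le1\text{ for all }t\in T,\ 1\le k\le w-2\}.
$$
We have $h_t\ge1$ on $[-R,R]\times[-R^2,R^2]\supset K_2$. The vectors $G_t$ are distinct. At the interior point $o-G_t/L^2$ of $K_2$,
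$$
h_{t'}-h_t=\frac{|G_{t'}-G_t|^2}{2L^2}>0\qquad(t'\neq t).
$$
Hence every equation $\zeta_k+h_t=0$ defines a facet of $K$.

We distinguish $(w-1)L$ facets $F$, divided into $w-1$ *types*. Each receives a direction $d_F$ and a set $Q_F$ of short points in its relative interior.

- Type $0$ consists of the facets $\ell_t=0$. They have $d_F=d_t$ and $Q_F=\{q_t\}$.
- For $1\le k\le w-2$, type $k$ consists of the facets $\zeta_k+h_t=0$. Here $d_F$ is the unit vector in the direction $\zeta_k$, and $Q_F$ consists of $w$ affinely independent points.

Fix $q_F\in Q_F$, and let $\nu_F$ be the inner unit normal of $F$. We will use two properties.

**(A)** If $F$ and $F'$ have the same type, then $d_F\cdot\nu_{F'}\ne0$. Moreover, $d_F\cdot\nu_F>0$.

**(B)** Two distinct facets of one type, together with one facet of each other type, have independent normals.

Property (A) follows from the definitions, as does (B) when the repeated type is $0$. In the other cases, (B) says that $G_t-G_{t'}$ is not parallel to $\nabla\ell_{t''}$ for $t\neq t'$. This holds because the difference is either a nonzero horizontal vector or $\pm\nabla\ell_u$ with $u\in\frac14+\mathbb Z$.

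**Guards.** For each distinguished facet $F$, include
$$
q_F-\eta d_F\mapsto q_F,\qquad\text{and}\qquad q-\sqrt\eta\,d_F\mapsto q\quad\text{for all }q\in Q_F.
$$

**Anchors.** For each vertex $v$ of $K$, include $w(wL+2)+1$ points labeled by themselves. We require that they lie within $\eta$ of $v$ and at distance at least $\eta^2$ from the complement of $K$, and that no $w+1$ of them lie on a hyperplane. If $\Delta$ is a short upper bound on the diameter of $K$, we can take
$$
v+\frac{\eta}{2\Delta}(o-v)+\eta^3(s,s^2,\dots,s^w),\qquad s=1,\dots,w(wL+2)+1.
$$

Since $w$ is fixed, $K$ has polynomially many vertices. All coordinates have $O(L^2+\log B)$ bits, and the dataset can be computed in polynomial time.

### 4.2. Locating the neurons

In Sections 4.2–4.4, let $\theta$ be any interpolating parameter.

**Lemma 4.1.** *All matrices are invertible and $A_{L+1}=\mathrm{id}$. After normalization to unit gradient, every neuron is at least $-\eta$ on $K$. Each layer has two neurons that depend only on $(x,y)$. The layers can be indexed by $T$ so that these two neurons of layer $t$ have one of the following forms.*

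- ***Regular:** one neuron $a_t\approx\ell_t/|\nabla\ell_t|$ vanishes at $q_t$. The other, its partner, is a positive multiple of $\pm m_t+\kappa_t$ for some constant $\kappa_t$.*
- ***Flat:** both neurons are $\approx\ell_t/|\nabla\ell_t|$ and vanish at $q_t$.*

*Proof.* **Step 1 (Anchors).** Among the anchors at a given vertex, at most $w(wL+1)$ lie on the hyperplanes of Lemma 2.1. At least $w+1$ affinely independent anchors remain. Hence all matrices are invertible, all neurons are positive at these anchors, and $A_{L+1}$ fixes them. It follows that $A_{L+1}=\mathrm{id}$. Every normalized neuron is at least $-\eta$ at each vertex, and therefore on $K$.

Let $a$ be a neuron and $q\in Q_F$. The polytope contains the inner half-ball at $q$ of some radius $\rho\ge L^{-O(1)}$. Put $\mu=(a(q)+\eta)/\rho$. Then $\partial_va\ge-\mu$ for every unit vector $v$ with $v\cdot\nu_F\ge0$. Thus the tangential part of $\nabla a$ has norm at most $\mu$, and its normal component is at least $-\mu$. Since $|\nabla a|=1$,
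$$
|\nabla a-\nu_F|\le4\mu\le L^{O(1)}(a(q)+\eta).\tag{4.2}
$$

Call $a$ *local to $F$* if $a(q_F)\le\eta|d_F|$. By (4.2), such a neuron is negligibly close to the normalized affine function defining $F$. In particular, a neuron is local to at most one facet. We assign it the type of that facet.

**Step 2 (Counting).** Consider the guard $p=q_F-\eta d_F$. The first layer that moves it has a neuron negative at $p$, and every neuron negative at $p$ is local to $F$. The last layer that moves it has a neuron vanishing at $q_F$, which is also local to $F$. So the number $r_F$ of neurons local to $F$ is positive.

Suppose that $r_F=1$. Then these two layers coincide, and this layer sends $p$ to $q_F$. Each of its other neurons $b$ is nonnegative at $p$. By (2.2), $b(p)=b(q_F)$, that is,
$$
\partial_{d_F}b=0.\tag{4.3}
$$
By (A), no other neuron of this layer has the type of $F$.

Give weight $1/r_F$ to each neuron local to $F$, and weight zero to nonlocal neurons. The total weight is $(w-1)L$. A layer has $w$ neurons, and there are $w-1$ types. It therefore contains either a nonlocal neuron or two neurons of the same type. In the second case both have weight at most $\frac12$, by the preceding paragraph.

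Thus every layer has weight at most $w-1$, and equality must hold in all layers. There are two possibilities.

- **(i)** The layer has one neuron of weight one of each type, and one nonlocal neuron.
- **(ii)** It has two neurons of weight $\frac12$ of one type, and one neuron of weight one of each other type.

In case (i), (4.3) shows that the nonlocal neuron is a positive multiple of $\pm m_t+\kappa_t$, where $t$ corresponds to the neuron of type $0$. Its gradient is at distance at least $L^{-O(1)}$ from every $\nu_F$. Applying (4.2), we obtain
$$
a(q)\ge L^{-O(1)}\qquad\text{if $q\in Q_F$ and $a$ is not local to $F$}.\tag{4.4}
$$
For a neuron local to another facet, (4.4) holds because $q$ is a short point in the relative interior of $F$.

**Step 3 (A facet cannot use two layers).** Suppose that $r_F=2$ and that the two neurons $a,a'$ local to $F$ lie in different layers, with $a$ first. Both layers are of kind (ii), and each contains a neuron local to a different facet of the same type. By (B), their matrices of gradients have inverses of norm $L^{O(1)}$.

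Follow the guard $q_F-\sqrt\eta\,d_F$. By (4.4), only $a$ and $a'$ can be negative within distance $L^{O(1)}\sqrt\eta$ of $q_F$. The layer of $a$ moves the guard onto $\{a=0\}$ by a vector $v$ of length at most $L^{O(1)}\sqrt\eta$. Since $a'\approx a$, the layer of $a'$ then moves it negligibly. No other layer moves it, so $v\approx\sqrt\eta\,d_F$.

Let $b$ be the other neuron of this type in the layer of $a$. Its value is preserved, so $\nabla b\cdot v=0$. Therefore $\sqrt\eta\,\nabla b\cdot d_F$ is negligible. This contradicts (A), which gives $|\nabla b\cdot d_F|\ge L^{-O(1)}$.

**Step 4 (Conclusion).** In a layer of kind (ii), the two neurons of weight $\frac12$ are thus local to the same facet $F$. Let $q\in Q_F$. By (4.4), this layer is both the first and the last to move the guard $q-\sqrt\eta\,d_F$. Both neurons are negative at the guard, so both vanish at $q$. Hence $Q_F$ lies in an affine subspace of codimension two, which is possible only for type $0$.

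Every layer therefore contains a neuron of weight one of each type $k\ge1$. By (4.3), its two remaining neurons do not depend on $\zeta$. Each layer is associated with exactly one facet of type $0$, and conversely. Layers of kind (i) are regular, and layers of kind (ii) are flat. ∎

By (2.2), the coordinates $(x,y)$ now evolve independently of $\zeta$. We work in the plane until Section 4.5. Note that the index $t$ does not yet specify where a layer occurs in the network.

### 4.3. Ordering the layers

We first determine which layers can move a given point. All reference positions below lie on or under the parabola and have $0<x<n+1$. In particular, they satisfy $\ell_u\le(x-u)^2$ for every $u$.

The polygon $K_2$ contains $(\pm R,R^2)$ and $(0,R^2)$. Since all neurons are at least $-\eta$ there, partners of the form $\pm x+\kappa$ or $-\ell_{j+1/4}+\kappa$ are positive near all reference positions. It also contains $q_{j+1/4}$. Hence, for a partner $\ell_{j+1/4}+\kappa$, the negative part of $\kappa$ is negligible.

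Consequently, layer $t$ can move a point negligibly close to a reference position $p$ only if $\ell_t(p)$ is negative or negligible, or if $t$ is an integer and the same holds for $\ell_{t+1/4}(p)$. Formulas (3.1) and (3.3) give the following table. Its first row uses that the sources precede the blocks.

| Reference position | Layers that can move it, if they exist |
|---|---|
| $P_i(\gamma)$, with $i=1$ or $i$ a source, $0\le\gamma\le\frac15$ | $i$ |
| $S_k(\gamma)$, $0\le\gamma\le\frac15$ | $k,\ k+\frac34,\ k+1$ |
| $S_j(\frac25)$ or $U_j$ | $j,\ j+\frac34$ |
| $q_t$ | $t$ |

**Lemma 4.2.** *The layers $1,\dots,n$ are regular and occur in this order. No exit layer $k+\frac34$ occurs between layers $k$ and $k+1$. Immediately after layer $k$, both runners are $\approx S_k(0)$.*

*Proof.* Suppose that both runners are $\approx S_k(0)$ after layer $k<n$. They must move again to reach their labels. By the table, at least one of the layers $k+\frac34$ and $k+1$ occurs later. Let $t$ be the first that does. By (3.1), $\ell_t(S_k(0))\le-\frac12$.

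If layer $t$ were flat, both of its planar neurons would be negative at both runners. The same would be true if it were regular with a partner negative at both runners. In either case the runners would merge, which is impossible because their labels differ.

Thus layer $t$ is regular, and its partner is nonnegative at one runner. The negative part of the partner at the other runner is then negligible. Up to a negligible error, the layer projects both runners along $d_t$ onto $\{\ell_t=0\}$.

If $t=k+\frac34$, they land at points $\approx q_{k+3/4}$, because $S_k(0)$ has abscissa $k+\frac34$. No remaining layer can move them from there, which contradicts their labels. Hence $t=k+1$, and they land at points $\approx S_{k+1}(0)$.

The same argument starts the induction, since only layer $1$ can move the inputs of the runners. Each step multiplies the error bound by $L^{O(1)}$, so the errors remain negligible for all $n\le L$ steps. ∎

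### 4.4. Reading off the equations

For $1\le j\le n$, the neuron $a_j$ vanishes at $q_j$ and is negligibly close to $\ell_j/|\nabla\ell_j|$. By (3.2), it is a positive multiple of
$$
(g_j-1)-\tau_j(g_{j+1}-5),\qquad\tau_j\approx\tfrac15.\tag{4.5}
$$
Set $\xi_0=1$ and $\xi_1=\frac15$, and define the remaining $\xi_j$ by $D_{j+1}=\tau_jD_j$. The numbers $z_j=5^j\xi_j-1$ are negligible. By (3.5), $a_j$ is a positive multiple of $\varphi_j-\varphi_{j+1}$.

If the partner of $a_j$ has the sign $+$, it is a positive multiple of $\varphi_j-c_j$ for some $c_j$. Otherwise it is positive at all relevant points, and we put $c_j=-\infty$. Layer $j$ sends such a point with $a_j<0$ and $\varphi_j=v$ to the point with
$$
\varphi_j=\varphi_{j+1}=\max\{v,c_j\}.\tag{4.6}
$$
The runners start at levels $0$ and $-\eta/5$, and they never merge. Hence $c_j<0$ for all $j$. The first runner keeps level zero, so $\varphi_n(S_n(0))=0$.

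Every token starts at a level that is positive or negligible. By (4.6), a nonnegative level is conserved, while a negative level stays negative and negligible. The table and Lemma 4.2 then show, by induction over the layers, that each token follows (3.4) up to a negligible error. Let $v$ be its initial level.

- A token $\mathrm{Link}(i,j)$ or $\mathrm{Const}(j,\kappa)$ has $v\approx5^{-j}$, so $v>0$. After layer $j$ it is $\approx q_j$, and no remaining layer can move it. Its label forces $v=\xi_j$.
- A token $\mathrm{Link}(i,\infty)$ cannot move after layer $n$. Its label forces its final level to be zero, and therefore $v=0$.
- A token $\mathrm{Inv}(j)$ has $v=\frac255^{-j}$ and is $\approx S_j(\frac25)$ after layer $j$. To reach $U_j$, it must be moved by layer $j+\frac34$. A flat layer would leave it permanently at $q_{j+3/4}\ne U_j$. So the exit layer is regular and preserves its abscissa. The token is then $\approx U_j$ and cannot move again. Hence its abscissa after layer $j$ was exactly $j+\frac9{20}$.

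By Lemma 3.1, the vector $z$ satisfies all the intended equations. It yields a solution of $\Sigma_\varepsilon$, and hence, by Lemma 2.2, a solution of $\Sigma$.

### 4.5. From a solution to a network

Suppose now that $\Sigma$ has a solution. Lemma 2.2 and Section 4.1 give a vector $z$ with entries $O(\eta^4)$ that satisfies (4.1) and all the intended equations.

Use the layers $1,\dots,n$ in this order, followed by the exit layers. Give layer $t$ the neurons
$$
a_t,\qquad m_t+L^3,\qquad \zeta_k+h_t\quad(1\le k\le w-2),
$$
where $a_j=\varphi_j-\varphi_{j+1}$ and $a_{j+3/4}=\ell_{j+3/4}$. After normalization, $a_t$ differs from $\ell_t/|\nabla\ell_t|$ by $L^{O(1)}\eta^4$. The gradients in each layer are therefore independent, and Section 2.1 gives a network. We check that it fits all the data.

**Anchors.** They lie at distance at least $\eta^2$ from the complement of $K$. All neurons are positive there, so the anchors are fixed.

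**Guards.** Near a point $q\in Q_F$, only the neuron corresponding to $F$ can be negative, and it vanishes at $q$. The other neurons of its layer are constant along $d_F$. For type $0$, this uses that $h_t-m_t$ is constant. The layer therefore sends $q-sd_F$ to $q$ for $s\in\{\eta,\sqrt\eta\}$, and no other layer moves these points.

**Tokens and runners.** Along their trajectories, only the neurons $a_t$ can be negative. They remain in the plane $\zeta=0$, conserve their levels, and follow (3.4) up to a negligible error.

By Lemma 3.1, the tokens $\mathrm{Link}(i,j)$ and $\mathrm{Const}(j,\kappa)$ have level $\xi_j$, so they stop at $q_j$. The token $\mathrm{Inv}(j)$ reaches abscissa $j+\frac9{20}$, and its exit layer sends it to $U_j$. Finally, (4.1) gives $\varphi_n=5^{-n}g_n$ and $\varphi_{n+1}=5^{-n-1}g_{n+1}$. A trajectory of level $v$ that reaches layer $n$ thus ends at $S_n(5^nv)$. This is the required label for each $\mathrm{Link}(i,\infty)$ and for both runners.

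The dataset can therefore be interpolated if and only if $\Sigma$ is solvable. By Lemma 2.2, with $B=16$, the problem $\mathrm{Train}_w$ is $\exists\mathbb R$-hard.

### 4.6. Width one

Let $w=1$. If some weight is zero, the network is constant. Otherwise each map $\pi_j$ in (2.1) is $p\mapsto\max\{p,c\}$ or $p\mapsto\min\{p,c\}$. Hence
$$
f_\theta(p)=\min\{c_+,\max\{c_-,\alpha p+\beta\}\},\qquad-\infty\le c_-\le c_+\le\infty.
$$
On a finite dataset, every such function is realized when $L\ge2$. When $L=1$, one obtains those in which at least one of $c_-,c_+$ is infinite.

Sort the $N$ inputs. Enumerate the $O(N^2)$ divisions into three consecutive, possibly empty groups, and choose which outer group takes the value $c_-$. For each choice, interpolation is a linear program in $\alpha,\beta$ and the finite values among $c_-,c_+$. This completes the proof of Theorem 1.1. ∎

## 5. Universality theorem

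*Proof of Theorem 1.2.* Introduce variables for the intermediate values of the polynomials defining $V$, and express products through $2xy=(x+y)^2-x^2-y^2$. This gives a basic system $\Sigma$ whose solution set projects homeomorphically onto $V$. In particular, its solutions are bounded by some $B$, and the construction of Section 4 applies.

Section 4.5 defines the map $\mathbf s$. It is continuous, because $z$ depends continuously on the solution and the parameters are rational functions of $z$.

Section 4.4 defines the map $\mathbf r$. For $\theta\in\Theta$ and $1\le j\le n$, Lemma 4.2 and (4.4) show that exactly one neuron vanishes at $q_j$, while all the others are positive there. The position of this neuron in the network is therefore locally constant on $\Theta$. Before normalization, its coefficients are polynomials in $\theta$ with integer coefficients. By (4.5), each $\tau_j$ is locally a rational function of $\theta$ over $\mathbb Q$, with nonzero denominator. The same then holds for $z$ and for $\mathbf r$. This proves continuity and the assertion about fields.

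For a network built in Section 4.5, we have $\tau_j=D_{j+1}/D_j$ by (3.5). Section 4.4 thus recovers the original vector $z$, and $\mathbf r\circ\mathbf s=\mathrm{id}_V$.

Finally, let $\alpha$ have minimal polynomial $M$, and choose rationals $u<\alpha<v$ such that $[u,v]$ contains no other root. The last assertion follows by taking
$$
V=\{(x,s):\ M(x)=0,\ (x-u)(v-x)=s^2\}.\qquad∎
$$

## 6. Further comments and open problems

We have shown that depth alone makes exact training $\exists\mathbb R$-complete, with two neurons in every layer. Our arguments leave three questions open.

**(1) Fewer outputs than neurons.** Lemma 2.1 needs the output dimension to be at least the width. We do not know whether training at fixed width is $\exists\mathbb R$-hard with a single output.

**(2) Approximate fitting.** Our reduction uses exact labels at exponentially close points. It does not address fitting up to a constant error.

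**(3) Other activation functions.** We used that an inactive ReLU places a point on a hyperplane. An injective activation, such as the leaky ReLU, would require a different way of locating the neurons.

## Appendix A

*Proof of Lemma 2.2.* Abrahamsen, Adamaszek and Miltzow [1] proved that it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[\frac12,2]$.

Replace $xy=1$ by $(x+y)^2=x^2+y^2+2$. Impose the range of each original variable through $2x=1+s^2$ and $x+r^2=2$, with new variables $s,r$. Naming the intermediate values gives an equivalent basic system, all of whose real solutions have entries in $[-16,16]$.

Now let $\Sigma$ be any basic system. Elementary systems provide variables equal to $0$ and to $\varepsilon$. They express the addition $X+Y=Z$ through new variables $A,C,C'$ and the four equations
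$$
5\cdot0-6C+Z=0,\qquad 5A-6C+Y=0,\qquad 5A-6C'+0=0,\qquad 5\cdot0-6C'+X=0.
$$
Indeed, these say that $Z=6C$, that $5A=Z-Y$, and that $X=6C'=5A$. Addition also provides negation and halving.

The equation $H=X^2$ is expressed by
$$
(1+X)(1+H_1)=1,\qquad(1-X)(1+H_2)=1,\qquad2H_3=H_1+H_2,\qquad(1+H_3)(1-H)=1.
$$
Every real solution has $1+H_3=1/(1-X^2)$, and hence $H=X^2$. For $|X|\le\frac12$, the auxiliary values exist, depend continuously on $X$, and are $O(|X|)$.

Finally, replace $x=1$ by $X=\varepsilon$, replace $x+y=z$ by $X+Y=Z$, and replace $x^2=y$ by
$$
(Y+\varepsilon)^2=Y^2+\varepsilon^2+2X^2,
$$
which is equivalent to $X^2=\varepsilon Y$. Each replacement uses a bounded number of elementary equations, independently of $\varepsilon$. Under the assumptions of the second assertion, every number that is squared has absolute value at most $2B\varepsilon\le\frac12$. Both assertions follow. ∎

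## References

[1] M. Abrahamsen, A. Adamaszek, and T. Miltzow. The art gallery problem is ∃ℝ-complete. *J. ACM*, 69(1), 2022.

[2] M. Abrahamsen, L. Kleist, and T. Miltzow. Training neural networks is ∃ℝ-complete. *NeurIPS*, 2021.

[3] M. Abrahamsen, T. Miltzow, and N. Seiferth. Framework for ∃ℝ-completeness of two-dimensional packing problems. *FOCS*, 2020.

[4] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

[5] D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, and S. Weber. Training fully connected neural networks is ∃ℝ-complete. *NeurIPS*, 2023.

[6] A. Blum and R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 5(1), 1992.

[7] C. Brand, R. Ganian, and M. Rocton. New complexity-theoretic frontiers of tractability for neural network training. *NeurIPS*, 2023. arXiv:2607.20811.

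[8] J. Canny. Some algebraic and geometric computations in PSPACE. *STOC*, 1988.

[9] I. Doron-Arad and E. Mossel. Why ReLU? A bit-model dichotomy for deep network training. arXiv:2602.19017.

[10] V. Froese and C. Hertrich. Training neural networks is NP-hard in fixed dimension. *NeurIPS*, 2023.

[11] S. Goel, A. Klivans, P. Manurangsi, and D. Reichman. Tight hardness results for training depth-2 ReLU networks. *ITCS*, 2021.

[12] B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.

[13] M. Hernández and E. Zuazua. Constructive universal approximation and finite sample memorization by narrow deep ReLU networks. arXiv:2409.06555.

[14] J. S. Judd. *Neural Network Design and the Complexity of Learning*. MIT Press, 1990.

[15] S. Lee. NP-hardness of minimizing neurons in two-hidden-layer ReLU neural networks. arXiv:2610.11313.

[16] S. Park, C. Yun, J. Lee, and J. Shin. Minimum width for universal approximation. *ICLR*, 2021.

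[17] J. Šíma. Loading deep networks is hard. *Neural Computation*, 6(5), 1994.

[18] G. Vardi, G. Yehudai, and O. Shamir. Width is less important than depth in ReLU neural networks. *COLT*, 2022.

[19] The complexity of exactly training constant-size ReLU networks. Preprint, arXiv:2612.42320.
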